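# A transition in the busy period of a directed sandpile driven at finite rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the conservative Dhar–Ramaswamy sandpile on a cylinder of length $L$ and circumference $W$, in its uniform stationary state, when a grain is added to the top row with probability $0<r<1$ per time step. Tadić and Priezzhev analyzed this automaton as a queue by assuming that successive avalanches are independent. We ask when this assumption gives the correct mean busy period $\langle t\rangle$. We prove that $\langle t\rangle$ is never smaller than in the independent queue. For fixed $r$ and large $L$ its growth is governed by the load $\rho=rL/2W$, and there is a transition at $\rho=1$ that the queue does not have. At fixed load, $\ln\langle t\rangle$ is of order $\sqrt L$ for $\rho<1$ and of order $\sqrt{L\ln L}$ for $\rho>1$. At $\rho=1$ it is asymptotic to $r\sqrt{L\ln\ln L}$. The value $2r\sqrt{L/\pi}$ given by the queue is asymptotically exact when $\rho\to0$.

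## I. INTRODUCTION

Sandpile automata are usually driven so slowly that each avalanche ends before the next one begins [1]. In this limit the directed model of Dhar and Ramaswamy is exactly solvable, because the two edges of an avalanche are random walks [2]. At a finite driving rate several avalanches are present at once, and the natural object is a period of uninterrupted activity. Corral and Paczuski studied such periods numerically in a ricepile [3].

Tadić and Priezzhev [4] observed that in the directed model the avalanches follow one another without colliding. The automaton then resembles a queue with infinitely many servers, in which grains are customers and avalanche durations are service times. Taking the service times to be independent, they obtained a lower bound for the mean busy period with leading factor $\exp(2br\sqrt L)$, where $b$ is the amplitude of the tail of the duration distribution. The circumference of the lattice does not enter this expression.

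The simulations of Ref. [4] show only weak correlations between avalanches. Independence is not exact, however: Rajesh [5] showed that two avalanches started at neighboring sites interact strongly. Moreover, a busy period ends through a very rare event, whose probability may be sensitive to weak correlations. To our knowledge, the effect of the dependence on the busy period has not been determined.

In this work we determine it for conservative dynamics. Call a time step *quiet* if no site topples in it, and let $U$ be the probability of a quiet step in the uniform stationary state. Given that a grain arrives just after a quiet step, let $t\ge0$ be the number of consecutive active steps that follow, starting with the step of arrival. By Kac's formula [6] the mean time between quiet steps is $1/U$, so

$$1+r\langle t\rangle=1/U. \tag{1}$$

Let $s_j^W$ be the probability that a single added grain causes a toppling in row $j$, the top row being row 0.

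**Theorem 1.** For all $L\ge1$, $W\ge2$ and $0<r<1$,

$$U\le\prod_{j=0}^{L-1}\left(1-rs_j^W\right). \tag{2}$$

The right side is the probability that the independent queue is empty. Its logarithm is at most $-(2+o(1))\,r\sqrt{L/\pi}$, so the leading factor found in Ref. [4] is a true lower bound, with $b=\pi^{-1/2}$.

How good the bound is depends on the *load*

$$\rho=\frac{rL}{2W},$$

the mean number of topplings of a site during the $L$ steps that an avalanche needs to cross the lattice. We write $A\asymp B$ if $A/B$ stays between two positive constants, and $A\sim B$ if $A/B\to1$.

**Theorem 2.** Fix $0<r<1$ and let $L,W\to\infty$ along any sequence.

(i) If $\rho\to0$, then $\ln\langle t\rangle\sim2r\sqrt{L/\pi}$.

(ii) If $\rho\to\rho_*\in(0,1)$, then $\ln\langle t\rangle\asymp\sqrt L$.

(iii) If $\rho\to1$ and $(\rho-1)_+=o(1/\ln L)$, then

$$\ln\langle t\rangle\sim r\sqrt{L\Lambda},\qquad \Lambda=-\ln\left(|1-\rho|+\frac1{\ln L}\right).$$

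In particular, $\ln\langle t\rangle\sim r\sqrt{L\ln\ln L}$ for $W=\lfloor rL/2\rfloor$.

(iv) If $\rho\to\rho_*\in(1,\infty)$, then $\ln\langle t\rangle\asymp\sqrt{L\ln L}$.

The mechanism is as follows. A quiet step requires the last $rL$ or so grains to be absorbed before they reach the bottom. Call a site that they fail to topple a *hole*. Holes can spread downward, but they cannot appear where both sites above have toppled. Keeping one interval of holes alive to depth of order $L$ has a probability $e^{-\Lambda}$, and widening it to length $d$ costs a further factor $e^{-d^2/L}$. Covering a whole row therefore costs $W(\Lambda/d+d/L)$ in the exponent, with minimum $2W\sqrt{\Lambda/L}$. We show that $\Lambda$ is bounded for $\rho<1$, close to $\ln\ln L$ at $\rho=1$, and of order $\ln L$ for $\rho>1$.

Several ingredients have precedents. When no site topples twice, the topplings form a voter model, in line with the known connection between directed sandpiles and coalescing walks [1]. Negative correlations for coalescing walks go back to Arratia [7]. The probability that a long interval of the voter model has one color was computed by Derrida and Zeitak [8], and its asymptotics were proved by FitzGerald, Tribe and Zaboronski [9]. Their rate has a square-root-of-logarithm divergence of the kind seen in (iii). Those results do not cover repeated topplings, which are what makes holes rare at $\rho\ge1$. A decay like $1/\ln\ell$, as in Lemma 4 below, was predicted for related coarsening models by Majumdar, Dean and Grassberger [10] and by Dandekar [11], within the independent interval approximation.

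In Sec. II we define the model, prove Theorem 1, and reduce the problem to the absorption of one batch of grains. In Sec. III we estimate the probability of holes. Theorem 2 is proved in Sec. IV, and Sec. V discusses what remains open.

## II. NEGATIVE DEPENDENCE OF DHAR–RAMASWAMY AVALANCHES

### A. The model

Row $\ell=0,\dots,L-1$ consists of the sites $x\in\mathbb Z+\ell/2$, taken modulo $W$. A site of height $h\ge2$ topples by giving one grain to each of the sites $(\ell+1,x\pm\frac12)$, of which it is a *parent*. Grains toppled from the last row are lost.

In each time step a grain is added with probability $r$ at a uniformly chosen site of row 0. Then all unstable sites topple once, in parallel. A grain added at step $i$ can topple row $\ell$ only at step $i+\ell$. The avalanches thus pass each row in their order of arrival, and they are the same as if each had finished before the next began.

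Add an arbitrary batch of grains to a stable configuration $h$. A site that receives $I$ grains in all, directly or from its parents, topples $n$ times and ends at height $h'$, where

$$n=\left\lfloor\frac{I+h}2\right\rfloor,\qquad h'=I+h-2n. \tag{3}$$

The toppling numbers are nondecreasing in the heights and in the batch. Those of successive batches add up to those of their union. Equation (3) also gives

$$I+(1-h')=2n+(1-h). \tag{4}$$

Applying Eq. (4) row by row, we obtain a reversal property: *the same batch, added to $1-h'$, produces the same topplings and ends in $1-h$.*

In particular $h\mapsto h'$ is a bijection. The measure with independent uniform heights in $\{0,1\}$ is therefore stationary, and all averages refer to it. (Other stationary states exist, since the parity of each row below the top is conserved.) Quiet steps occur almost surely because $r<1$, so Eq. (1) does not require ergodicity.

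A single avalanche topples an interval in each row, each site once [2]. Its two edges make independent steps $\pm\frac12$. The width is a martingale absorbed at 0 and at $W$, and the first site topples with probability $\frac12$. The reflection principle gives, for $W=\infty$,

$$s_j=\binom{2j+1}{j}2^{-2j-1}\sim\frac1{\sqrt{\pi j}}. \tag{5}$$

On the cylinder, $s_j\le s_j^W\le s_j+1/W$.

### B. Comparison with the queue

We use the Harris inequality [12] throughout. Two nonincreasing functions of independent random variables have nonnegative covariance, while a nonincreasing and a nondecreasing function have nonpositive covariance.

**Lemma 1.** Let fixed batches $f_1,\dots,f_k$ be added in this order to uniform heights, and let $S_1\supseteq\dots\supseteq S_k$ be sets of sites. Let $A_i$ be the event that batch $i$ topples no site of $S_i$. Then $\mathbb P(A_1\cap\dots\cap A_k)\le\prod_i\mathbb P(A_i)$.

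*Proof.* Let $h'$ be the configuration after the first batch. It is uniform. By reversal, $A_1$ says that $f_1$ added to $1-h'$ topples no site of $S_1$, so $A_1$ is increasing in $h'$.

Since the sets are nested, $A_2\cap\dots\cap A_k$ says that for every $i\ge2$ the batch $f_2+\dots+f_i$, added to $h'$, topples no site of $S_i$. This event is decreasing in $h'$. The Harris inequality and induction finish the proof. ∎

By stationarity, $\mathbb P(A_i)$ is the same as if batch $i$ were added alone.

Say that a grain added at step $-j$ has *age* $j$. Step 0 is quiet exactly when, for each $j<L$, the grain of age $j$ (if any) does not topple row $j$. By reversal, we may instead add these grains to a uniform configuration in order of *increasing* age.

Condition on their ages and positions, and apply Lemma 1 with $S_i$ the set of rows whose index is at least the age of the $i$th grain. Averaging over the independent arrivals gives Eq. (2). This proves Theorem 1.

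The same reordering shows that $U$ is the probability of the decreasing event

$$\{\text{for every }j<L,\text{ the grains of age}\le j\text{ together topple no site of row }j\}. \tag{6}$$

### C. Reduction to a Poisson batch

A *batch of load* $\mu$ puts independent Poisson numbers of grains, with mean $2\mu$, on the sites of row 0. Let $Q(\mu,\ell)$ be the probability that it topples no site of row $\ell$. Below, $c$ and $C$ are positive constants that may depend on $r$ and on the load, but not on $L$ or on the row.

The number of grains of age less than $L$ is binomial with mean $rL$. It exceeds an independent Poisson variable of mean $rL-L^{0.9}$, except with probability $e^{-cL^{0.8}}$. Keeping only the condition $j=L-1$ in (6), we get

$$U\le Q\left(\rho-\frac{L^{0.9}}{2W},\,L-1\right)+e^{-cL^{0.8}}. \tag{7}$$

For the opposite bound, let the numbers of grains of age $j$ be independent Poisson variables with means $r_j$. We take $r_j=-\ln(1-r)>r$ for $j<L^{0.9}$, and $r_j=r$ otherwise. Let $U'$ be the probability of (6) for these arrivals.

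For $j<L^{0.9}$, the true number of arrivals can be realized as the Poisson number truncated at 1. This leaves a surplus with mean of order $L^{0.9}$. By Bernstein's inequality, all cumulative Poisson counts then dominate the true ones, except with probability $e^{-cL^{0.8}}$. Using the same sequence of positions for both gives

$$U\ge U'-e^{-cL^{0.8}}. \tag{8}$$

The Poisson grains of age less than $\ell$ form a batch of load

$$\mu_\ell=\frac1{2W}\sum_{j<\ell}r_j\le\frac{\min(C\ell,\;r\ell+CL^{0.9})}{2W}.$$

For any $0=\ell_0<\ell_1<\dots<\ell_k=L$, the event (6) holds if, for each $i$, the grains of age less than $\ell_{i+1}$ do not topple row $\ell_i$. These events are decreasing, so

$$U'\ge\prod_{i<k}Q(\mu_{\ell_{i+1}},\ell_i). \tag{9}$$

The error terms in Eqs. (7) and (8) are negligible on all scales of Theorem 2. Also $\ln\langle t\rangle=-\ln U+O(1)$, by Eqs. (1) and (2).

## III. HOLES LEFT BY A BATCH OF GRAINS

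In this section the lattice is infinitely wide and deep, and $n_\ell(x)$ is the number of topplings caused by a batch of load $\mu$. We put

$$v_\ell=\mathbf 1\{n_\ell=0\},\qquad u_\ell=(n_\ell-1)_+,\qquad\chi_\ell=\mathbf 1\{n_\ell\ge2\},$$

and $p_\ell=\mathbb Ev_\ell(x)$, $q_\ell=\mathbb Eu_\ell(x)$. Let $\mathcal F_\ell$ be generated by the batch and the heights in rows $0,\dots,\ell$. Let $G$ be the transition operator of the walk with steps $\pm\frac12$.

### A. Basic estimates

*Averaging.* By Eq. (3), $n_{\ell+1}(x)$ is the average of its two parents, rounded up if $h=1$ and down if $h=0$. This evolution is monotone, commutes with adding an integer, and is symmetric under $n\to1-n$, $h\to1-h$. It satisfies $\mathbb E[n_{\ell+1}|\mathcal F_\ell]=Gn_\ell$. Hence $\mathbb En_\ell(x)=\mu$ and $q_\ell=p_\ell+\mu-1$.

Each value lies between those of its parents, so $\mathbb E\phi(n_\ell(x))$ is nonincreasing in $\ell$ for convex $\phi$. In particular $p_\ell$ and $q_\ell$ are nonincreasing, and $\mathbb Ee^{n_\ell(x)}\le C$. Coupling two batches gives

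$$0\le p_\ell(\mu)-p_\ell(\mu')\le\mu'-\mu\qquad(\mu\le\mu'). \tag{10}$$

*Confinement.* Resetting all values outside a vertical strip to zero gives a process $\tilde n\le n$ that depends only on the variables in the strip. Its mean is $\mu$ times the probability that the backward walk stays in the strip. If $x$ is at distance at least $D$ from both sides, Hoeffding's maximal inequality gives

$$\mathbb P(n_\ell(x)\ne\tilde n_\ell(x))\le\mathbb E[n_\ell(x)-\tilde n_\ell(x)]\le2\mu e^{-2D^2/\ell}. \tag{11}$$

This holds on the cylinder too. Suppose $W\asymp L$, and consider an event determined by $n$ in the first $L$ rows of a window of width $W/2$. By Eq. (11), its probabilities on the cylinder and on the infinite lattice differ by at most $e^{-cL}$. We use this in Sec. IV without further comment.

*Counting avalanches.* Take a translation-invariant profile of nonnegative integers in row $m$, with mean $\nu$, independent of the heights below. Its evolution is a sum of single avalanches, one for each unit of the profile. The expected number of these that meet the box $[m+\ell,m+\ell+T]\times J$, where $J$ is an interval of length $|J|$, is at most

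$$\nu\left[1+2s_\ell\left(|J|+C\sqrt T\right)\right]. \tag{12}$$

Indeed, an avalanche started by one toppling is alive $\ell$ rows later with probability $2s_\ell$, and its width there has mean 1. If it is alive, the number of its translates that meet the box is at most this width, plus $|J|$, plus the maximal displacements of its edges during $T$ further rows. For $T=0$ the same proof works on the cylinder with $s_\ell^W$ in place of $s_\ell$.

We have $1-v_m\le n_m\le1+u_m$. So in later rows $u$ is dominated by the evolution of $u_m$, and $v$ by the evolution of $v_m$ with heights $1-h$. Applying (12) from row $\lfloor m/2\rfloor$ gives

$$\mathbb P\big(u\not\equiv0\text{ on }[m,m+T]\times J\big)\le Cq_{\lfloor m/2\rfloor}\left(1+\frac{|J|+\sqrt T}{\sqrt m}\right). \tag{13}$$

The same bound holds for $v$, with $p$ in place of $q$.

*Steering a walk.* Fix $\epsilon\in(0,1]$, let $T$ be large, and let $0\le D\le T^{2/3}$. The probability that the $\pm\frac12$ walk stays within $\epsilon\sqrt T$ of the line $iD/T$ at all times $i\le T$ is at least

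$$c_\epsilon\exp\left(-\frac{2D^2}T-\frac{CD}{\sqrt T}\right). \tag{14}$$

To see this, give the walk drift $D/T$. The event then has probability at least $c_\epsilon$, by the invariance principle. On the event, the logarithm of the likelihood ratio is at most $2D^2/T+CD/\sqrt T+C$.

*Loss of holes.* The main tool of this section is the pointwise inequality

$$(G^Tv_\ell-G^Tu_\ell)_+\;\le\;\mathbb E[v_{\ell+T}\,|\,\mathcal F_\ell]\;\le\;(G^Tv_\ell)\,(1-G^T\chi_\ell). \tag{15}$$

The left half is Jensen's inequality for $v=(1-n)_+$.

For the right half, use $n_\ell\ge(1-v_\ell)+\chi_\ell$. Regard the grains sent down by these two profiles as two successive batches. Each profile alone keeps its values in $\{0,1\}$. It therefore fails to topple a given site of row $\ell+T$ with probability one minus its mean there, namely $G^Tv_\ell$ for the first and $1-G^T\chi_\ell$ for the second. Now apply Lemma 1, in the finite cone above that site, with both sets equal to the site.

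### B. Case $\mu>1$

**Lemma 2.** For each $\mu>1$ there is $c>0$ such that $p_\ell\le\ell^{-c}$ for all large $\ell$.

*Proof.* We work on the rows $\ell_k=4^k$ and write $G_k=G^{\ell_{k+1}-\ell_k}$ and $g_k=G_k\chi_{\ell_k}$.

*Step 1: independent good scales.* Choose $A_0$ with $2\mu e^{-2A_0^2}\le(\mu-1)/2$. Confine the process to a strip of width $(2A_0+3)2^k$. By Eq. (11), at each of the $2^k$ central sites of row $\ell_k$ it has mean at least $(1+\mu)/2$. Its second moment is bounded. By the Cauchy–Schwarz inequality it is at least 2 there with probability at least $2\alpha$, for some $\alpha>0$ independent of $k$. So with probability at least $\alpha$ the strip *succeeds*, meaning that at least $\alpha2^k$ central sites have value at least 2.

Choose $N$ with $(1-\alpha)^N\le2^{-16}$ and put $A=N(2A_0+4)$. Place $N$ disjoint strips in $A2^k\le x<A2^{k+1}$, and call $k$ *good* if one of them succeeds. These events are independent for different $k$, are $\mathcal F_{\ell_k}$-measurable, and fail with probability at most $2^{-16}$.

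By the local limit theorem there are $\kappa\in(0,1]$ and $k_0\ge1$ such that

$$g_k(x)\ge\kappa\quad\text{whenever }k\ge k_0\text{ is good and }|x|\le2^{k+1}. \tag{16}$$

*Step 2: assigning holes to origins.* For a site $y$ of row $\ell_{k_0}$ define

$$\omega^y_{k_0}=v_{\ell_{k_0}}\mathbf 1_{\{y\}},\qquad\omega^y_{k+1}=v_{\ell_{k+1}}\frac{G_k\omega_k^y}{G_kv_{\ell_k}},$$

with $0/0=0$. By Eq. (15), $v_{\ell_{k+1}}$ vanishes wherever the denominator does. Thus $\sum_y\omega_k^y=v_{\ell_k}$, and translation invariance gives $p_{\ell_k}=\mathbb E\sum_x\omega_k^0(x)$.

The function $\omega_k^0$ is at most 1 and is supported in $|x|\le\ell_k/2$. By Eq. (15) again,

$$\mathbb E[\omega^0_{k+1}\,|\,\mathcal F_{\ell_k}]\le(1-g_k)\,G_k\omega_k^0. \tag{17}$$

*Step 3: a supermartingale.* Put $\eta=\kappa/2$, $\psi_k(x)=1+\eta x^24^{-k}$ and $\Psi_k=\sum_x\psi_k(x)\omega_k^0(x)$. With $z=x2^{-k}$ we have

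$$G_k\psi_{k+1}(x)=1+\eta\left(\frac{z^2}4+\frac3{16}\right).$$

This is always at most $(1+\eta/4)\psi_k(x)$. If $|z|\ge1$, it is at most $(1-\eta/4)\psi_k(x)$.

If $|z|<1$, the walk ends in $[-2^{k+1},2^{k+1}]$ with probability at least $\frac12$, by Chebyshev's inequality. For good $k$, Eq. (16) then gives

$$G_k[(1-g_k)\psi_{k+1}](x)\le1+\frac\eta2-\frac\kappa2\le\left(1-\frac\eta4\right)\psi_k(x).$$

Together with Eq. (17) this yields $\mathbb E[\Psi_{k+1}|\mathcal F_{\ell_k}]\le\lambda_k\Psi_k$, where $\lambda_k=1-\eta/4$ for good $k$ and $\lambda_k=1+\eta/4$ otherwise.

Hence $\Psi_k/\prod_{k_0\le i<k}\lambda_i$ is a supermartingale with initial value at most 1. Let $m=k-k_0$. If at most $m/4$ of the $m$ scales are bad, the product is at most $e^{-\eta m/8}$. The opposite event has probability at most $2^m2^{-4m}$. Therefore

$$p_{\ell_k}\le e^{-\eta m/8}+(4^k+1)8^{-m}.$$

Since $p_\ell$ is nonincreasing, the lemma follows. ∎

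### C. Wide holes

Let $Z(\ell,D)$ be the event that $n_\ell(x)=0$ for all $|x|\le D$.

**Lemma 3.** For each $\mu>0$ there is $C$ such that $\mathbb P(Z(\ell,\sqrt{\ell\ln\ell}))\ge\ell^{-C}$ for all large $\ell$.

*Proof.* We show that for large $m$, $2m\le\ell\le8m$ and $\sqrt\ell\le D\le\ell^{0.6}$,

$$\mathbb P(Z(\ell,D))\ge e^{-CD^2/\ell}\,\mathbb P(Z(m,\sqrt m)). \tag{18}$$

Iterating Eq. (18) along powers of 4 with $D=\sqrt\ell$, and making one last step with $D=\sqrt{\ell\ln\ell}$, proves the lemma.

By (12) and Markov's inequality, there is an integer $K=K(\mu)$ such that $n\le K$ throughout a box $[m,\ell]\times J$ with $|J|=\sqrt m$, with probability at least $\frac12$. Let $B$ be the event that $n\le K$ on $[m,\ell]\times[-3D,3D]$. The Harris inequality gives $\mathbb P(B)\ge e^{-CD/\sqrt\ell}$.

Let $w$ evolve from the profile $K\mathbf 1\{|x|>\sqrt m\}$ in row $m$, being reset to $K$ for $|x|>2D$. Let $F$ be the event that $w_\ell=0$ for $|x|\le D$. On $Z(m,\sqrt m)\cap B$ we have $n\le w$ in the box that defines $B$. So $Z(m,\sqrt m)\cap B\cap F\subseteq Z(\ell,D)$, and the three events on the left are decreasing.

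It remains to bound $\mathbb P(F)$. Dominate the initial profile of $w$ by a staircase that rises outward, with unit steps at $\pm i\sqrt m/(K+1)+O(1)$ for $i=1,\dots,K$. Until two of them meet, these steps perform independent $\pm\frac12$ walks.

Require each step to stay within $\sqrt m/(3K+3)$ of the straight line that carries it outward by $D$. Then no two steps meet, all stay in $|x|\le2D$, and all end outside $[-D,D]$. The staircase dominates $w$ throughout, so $F$ occurs. By (14), $\mathbb P(F)\ge e^{-CD^2/\ell}$. The Harris inequality now gives Eq. (18). ∎

### D. Case $\mu=1$

**Lemma 4.** For $\mu=1$ and $\ell\to\infty$,

$$\frac c{\ln\ell}\le p_\ell\le(\ln\ell)^{-1+o(1)}.$$

*Proof.* Here $q_\ell=p_\ell$.

*Upper bound.* Fix a row $N$. Put $\epsilon=p_N>0$ and $\lambda=\ln(C_0/\epsilon)$, where $C_0$ is a large constant. Let $1\le\ell\le N$, so that $p_\ell\ge\epsilon$.

The exponential moment bound gives $p_\ell=q_\ell\le\lambda\,\mathbb E\chi_\ell(x)+Ce^{-\lambda}$. Hence $\mathbb E\chi_\ell(x)\ge p_\ell/2\lambda$. If $|x-y|>2\lambda\sqrt\ell$, confine the process to disjoint strips about $x$ and $y$. Equation (11) gives

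$$\mathbb E[v_\ell(x)\chi_\ell(y)]\ge\frac{p_\ell^2}{2\lambda}-8e^{-2\lambda^2}\ge\frac{p_\ell^2}{4\lambda}.$$

Take $M=\lceil C_1\lambda^2\rceil$ and $T=(M-1)\ell$. If $C_1$ is large, two independent walks of $T$ steps from one point end more than $2\lambda\sqrt\ell$ apart with probability at least $\frac12$. The expectation of the right half of Eq. (15) therefore gives

$$p_{M\ell}\le p_\ell-\frac{p_\ell^2}{8\lambda},\qquad\text{and so}\qquad\frac1{p_{M\ell}}\ge\frac1{p_\ell}+\frac1{8\lambda}.$$

Iteration yields $\ln N\le(1+8\lambda/\epsilon)\ln M$. This implies $\epsilon\le(\ln N)^{-1+o(1)}$.

*Lower bound.* Let $X=G^{2\ell}v_{2\ell}(0)$ and $Y=G^{2\ell}u_{2\ell}(0)$. The first is nonincreasing in the heights and the batch, and the second is nondecreasing. The left half of Eq. (15) and the Harris inequality give

$$p_{2\ell}-p_{4\ell}\le\mathbb E\min(X,Y)\le\mathbb E\sqrt{XY}\le\mathbb E\sqrt X\;\mathbb E\sqrt Y.$$

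Write $X=\sum_{i\in\mathbb Z}X_i$, where $X_i$ is the contribution of the sites $i\sqrt\ell\le x<(i+1)\sqrt\ell$. Then $\mathbb EX_i\le Ce^{-ci^2}p_\ell$, and $\mathbb P(X_i>0)\le Cp_\ell$ by Eq. (13). Thus

$$\mathbb E\sqrt X\le\sum_i\sqrt{\mathbb EX_i\;\mathbb P(X_i>0)}\le Cp_\ell.$$

The same argument bounds $\mathbb E\sqrt Y$. With $a_k=p_{2^k}$ we obtain

$$a_{k+1}-a_{k+2}\le Ca_k^2.$$

By Lemma 3 there is $\theta\in(0,\frac12]$ such that $a_{k+1}\ge\theta a_k$ for infinitely many $k$. For such $k$ we have $a_{k+2}\ge a_{k+1}(1-C\theta^{-2}a_{k+1})$. Since $a_k\to0$, this gives $a_{k+2}\ge\theta a_{k+1}$ once $k$ is large. Both inequalities then hold for all later $k$. Hence $1/a_k$ has bounded increments, and $a_k\ge c/k$. ∎

## IV. ASYMPTOTICS OF THE BUSY PERIOD

### A. Case $\rho<1$

The lower bounds on $\ln\langle t\rangle$ in parts (i) and (ii) follow from Eqs. (1), (2) and (5).

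Suppose $W\ge cL$, $\ell<L$ and $\mu\le1-\delta$. Cover row $\ell$ by arcs of $\lceil\delta/(4s_\ell^W)\rceil$ sites. At most $C_\delta W/\sqrt{\ell+1}$ arcs are needed. By (12) with $T=0$, a given arc contains a toppling with probability at most $\mu(1+\delta/2)\le1-\delta/2$. The Harris inequality gives

$$-\ln Q(\mu,\ell)\le\frac{C_\delta\,\mu W}{\sqrt{\ell+1}}.$$

Let $\ell^*\le L$ satisfy $\mu_{\ell^*}\le1-\delta$, and use the partition $0,1,2,4,\dots,\ell^*,L$ in Eq. (9). Since $\mu_\ell W\le C\ell$, the factors up to $\ell^*$ contribute a geometric sum, and

$$-\ln U'\le C_\delta\sqrt L-\ln Q(\mu_L,\ell^*). \tag{19}$$

The last term is absent if $\ell^*=L$. That choice is allowed when $\rho\to\rho_*<1$, which proves (ii).

Now let $\rho\to0$. Then $W>L+1$ for large $L$, so a single avalanche behaves as on the infinite lattice. Divide the circumference into equal arcs of length $d\sim\sqrt{L/\rho}$. The event (6) is the intersection of its restrictions to these arcs, each of which is decreasing.

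A restriction can fail only if, for some $j$, an avalanche of age $j$ meets the arc in a row of index at least $j$. By the counting that gave (12), this has probability at most

$$\sum_{j<L}\frac{r_j}{2W}\left[1+2s_j\left(d+C\sqrt L\right)\right]=(1+o(1))\frac dW\sum_{j<L}r_js_j=O(\sqrt\rho).$$

The Harris inequality over the $W/d$ arcs gives

$$-\ln U'\le(1+o(1))\sum_{j<L}r_js_j\sim2r\sqrt{L/\pi}.$$

With Eq. (8), this proves (i).

### B. Case $\rho>1$

Let $\rho\to\rho_*\in(1,\infty)$, and use Eq. (19) with $\ell^*=\lfloor L/(2\rho_*)\rfloor$. Row $\ell^*$ is covered by $O(\sqrt{L/\ln L})$ arcs of length $\sqrt{\ell^*\ln\ell^*}$. By Lemma 3 with $\mu=\rho_*+1\ge\mu_L$, each arc consists entirely of holes with probability at least $L^{-C}$. The Harris inequality and Eq. (8) give $-\ln U\le C\sqrt{L\ln L}$.

For the converse, take $\mu=(1+\rho_*)/2$, which for large $L$ is below the load in Eq. (7). Place at least $c\sqrt{L/\ln L}$ disjoint strips of width $\sqrt{L\ln L}$ around the cylinder. By Lemma 2 and Eq. (11), the process confined to one strip vanishes at its central site in row $L-1$ with probability at most $L^{-c}$.

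These events are independent, and all of them must occur if row $L-1$ does not topple. So $Q(\mu,L-1)\le e^{-c\sqrt{L\ln L}}$. With Eq. (7), this proves (iv).

### C. Case $\rho\to1$

Assume the hypotheses of (iii). Then $\Lambda\to\infty$, $\Lambda\le\ln\ln L$ and $2W\sim rL$. The loads in Eqs. (7) and (19) are both of the form $\mu=\rho+O(L^{-0.1})$. For such $\mu$, and for $\sqrt L/2\le\ell\le L$,

$$p_\ell=e^{-(1+o(1))\Lambda},\qquad q_\ell\le e^{-(1+o(1))\Lambda}. \tag{20}$$

This follows from Lemma 4, Eq. (10), the bound $p_\ell\ge1-\mu$, and the identity $q_\ell=p_\ell+\mu-1$.

We use the following representation. A profile with values in $\{0,1\}$ evolves in law as a voter model: each site copies one of its two parents, chosen uniformly and independently. The lines of ancestors are coalescing $\pm\frac12$ walks.

*Upper bound on the busy period.* Fix a small $\delta>0$ and put

$$\mu=\mu_L,\qquad m=\lfloor\delta L\rfloor,\qquad\ell^*=\lfloor(1-\delta)L\rfloor,\qquad T=\ell^*-m,\qquad D=\tfrac12\sqrt{L\Lambda}.$$

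Let $B$ be the event that $n\le1$ in rows $m,\dots,\ell^*$ for $|x|\le D+3\sqrt L$. By Eqs. (13) and (20), $\mathbb P(B)\to1$.

Let $w$ evolve from $\min(n_m,1)$, being reset to 1 for $|x|>D+2\sqrt L$. Let $F$ be the event that $w_{\ell^*}=0$ for $|x|\le D$. Both $B$ and $F$ are decreasing, and $B\cap F\subseteq Z(\ell^*,D)$.

We bound $\mathbb P(F)$ in the voter representation. Run two independent walks backward from the extreme sites of $[-D,D]$ in row $\ell^*$. Steer the left one to $2\sqrt T$ and the right one to $-2\sqrt T$, each within a tube of radius $\sqrt T$. By (14), this has probability at least $\exp(-4D^2/T-C\sqrt\Lambda)$.

The two walks must then meet, and they avoid the reset region. The ancestral lines of the two sites can be realized by following these walks until they meet, and the left walk afterward. All lines between them are trapped, so every site of $[-D,D]$ has the same ancestor in row $m$. That ancestor is a hole with probability $p_m$, because the choices of parents are independent of row $m$. The Harris inequality now gives

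$$-\ln\mathbb P(Z(\ell^*,D))\le\left(1+\frac1{1-2\delta}+o(1)\right)\Lambda.$$

Row $\ell^*$ is covered by $(1+o(1))W/2D\sim(r/2)\sqrt{L/\Lambda}$ such arcs, and $\mu_{\ell^*}\le1-\delta/2$ for large $L$. Another application of the Harris inequality, with Eqs. (19) and (8), yields

$$-\ln U\le(1+O(\delta)+o(1))\,r\sqrt{L\Lambda}. \tag{21}$$

*Lower bound on the busy period.* Work on the cylinder, with $\mu$ the load in Eq. (7). Put $m=\lfloor\sqrt L\rfloor$ and $\Lambda'=-\ln p_m$, so that $\Lambda'\sim\Lambda$.

Below row $m$, the process $n$ dominates the evolution of $\min(n_m,1)$. Let $\mathcal A$ be the nonempty set of ancestors in row $m$ of the sites of row $L-1$, in a voter model independent of $n_m$. Then

$$Q(\mu,L-1)\le\mathbb P(n_m=0\text{ on }\mathcal A).$$

Divide row $m$ into cells of between $m+1$ and $2m+2$ consecutive sites. Fix a nonempty set $S$ of cells, and consider the event that $S$ is exactly the set of cells met by $\mathcal A$. Suppose that the other cells form $k\ge0$ maximal gaps, containing $d_1,\dots,d_k$ sites, and put $d=\sum_id_i$.

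The set $\mathcal A$ misses all gaps exactly when the voter model started from the indicator of the gaps dies out by row $L-1$. Started from the $i$th gap alone, its width makes at most $2L$ steps $\pm\frac12$. By Hoeffding's maximal inequality it dies with probability at most $e^{-d_i^2/L}$. Applying Lemma 1, with one batch for each gap and every set equal to row $L-1$, we find

$$\mathbb P(\mathcal A\text{ misses all gaps})\le\exp\left(-\sum_id_i^2/L\right). \tag{22}$$

We can select $N\ge\max(k,|S|/3)$ pairwise nonadjacent cells of $S$, with $N$ depending only on $S$. Given $\mathcal A$, choose one of its points in each selected cell. The cones above these points are disjoint, so they are all holes with probability $e^{-N\Lambda'}$.

Since $\sum_id_i^2\ge d^2/N$, the contribution of $S$ is at most $\exp(-N\Lambda'-d^2/NL)$. Moreover $d\ge W-6(m+1)N$. For fixed $\delta>0$, the inequality of arithmetic and geometric means gives

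$$N\Lambda'+\frac{d^2}{NL}\;\ge\;\delta N\Lambda'+2d\sqrt{\frac{(1-\delta)\Lambda'}L}\;\ge\;2W\sqrt{\frac{(1-\delta)\Lambda'}L}+N\left(\delta\Lambda'-C\sqrt{\Lambda'}\right).$$

The last term is nonnegative for large $L$. There are at most $2^{W/m}=e^{O(\sqrt L)}$ choices of $S$. Summing over them and using Eq. (7), we obtain

$$-\ln U\ge\left(\sqrt{1-\delta}-o(1)\right)r\sqrt{L\Lambda}. \tag{23}$$

Letting $\delta\to0$ in Eqs. (21) and (23) proves (iii), and completes the proof of Theorem 2.

## V. CONCLUSIONS AND DISCUSSION

In the conservative directed sandpile, the dependence between avalanches can only lengthen the mean busy period. Its effect is measured by the number of times a site topples during one transit of the lattice. When this load tends to zero, the independent queue gives the correct leading asymptotics of $\ln\langle t\rangle$. For every fixed load below one it gives the correct order $\sqrt L$. This includes square lattices, where $\rho=r/2$.

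The queue fails as the load approaches one. Consider the amplitude $\ln\langle t\rangle/(r\sqrt L)$ at fixed $\rho_*<1$. Parts (i) and (iii), applied along diagonal sequences, show that its upper and lower limits both tend to $2/\sqrt\pi$ as $\rho_*\to0$. Both are asymptotic to $\sqrt{\ln[1/(1-\rho_*)]}$ as $\rho_*\uparrow1$. At fixed load $\rho_*\ge1$ the amplitude diverges with $L$. The law of a single avalanche shows no trace of this transition, since for $W\asymp L$ it is essentially independent of $W$.

We have not proved that the amplitudes in parts (ii) and (iv) converge. Nor have we proved that the amplitude in (ii) strictly exceeds $2/\sqrt\pi$ at every positive load, so its value on square lattices remains open. Loads that grow with $L$, and the dissipative defects of Ref. [4], are not treated here. With defects the reversal property is no longer available in the form used above, and a different argument would be needed even for Theorem 1.

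## References

[1] D. Dhar, Physica A **369**, 29 (2006).

[2] D. Dhar and R. Ramaswamy, Phys. Rev. Lett. **63**, 1659 (1989).

[3] Á. Corral and M. Paczuski, Phys. Rev. Lett. **83**, 572 (1999).

[4] B. Tadić and V. Priezzhev, *Scaling of avalanche queues in directed dissipative sandpiles*, arXiv:cond-mat/0006246.

[5] R. Rajesh, Europhys. Lett. **85**, 10001 (2009).

[6] M. Kac, Bull. Amer. Math. Soc. **53**, 1002 (1947).

[7] R. Arratia, Ann. Probab. **9**, 909 (1981).

[8] B. Derrida and R. Zeitak, Phys. Rev. E **54**, 2513 (1996).

[9] W. FitzGerald, R. Tribe, and O. Zaboronski, *Asymptotic expansions for a class of Fredholm Pfaffians and interacting particle systems*, arXiv:2107.14504.

[10] S. N. Majumdar, D. S. Dean, and P. Grassberger, Phys. Rev. Lett. **86**, 2301 (2001).

[11] R. Dandekar, *Logarithmic speed-up of relaxation in A-B annihilation with exclusion*, arXiv:1602.05483.

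[12] T. E. Harris, Proc. Cambridge Philos. Soc. **56**, 13 (1960).
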